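\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Optimal injectivity capacity of randomly signed ReLU gates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

A ReLU layer on $\mR^n$ can be made injective with $2n$ designed gates, while Gaussian weights require about $6.7n$. We ask how few gates suffice if the weights are only required to have the symmetry behind the classical perceptron capacity, namely invariance of their law under sign changes of individual rows. We prove that the optimal injectivity capacity over all such ensembles is exactly $4$. The lower bound comes from a sharp inequality valid for every matrix with $m$ rows: after its rows are signed at random, the smallest rank of a linear piece of the ReLU map has expectation at most $m/4$. The optimum is attained by using every weight vector twice, and ensembles in general position stay bounded away from it. We also construct iid gates with capacity exactly $4.9108\ldots$, provably below the Gaussian value. Finally, in contrast with the perceptron capacity, the injectivity capacity depends on the distribution even for symmetric iid gates in general position. It equals $6$ for polynomial features and is at least $4+2\sqrt2$ for a variant of them.

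\vspace*{0.25in}\noindent{\bf Index Terms: Injectivity; ReLU networks; Sign symmetry; Hyperplane arrangements}.

\section{Introduction}
\label{sec:intro}

Neural networks are widely used as models of signals in inverse problems (see, e.g., \cite{BJPD17,PKLDH22}). In this role a network should not lose information, so one wants its layers to be injective. A ReLU gate reports nothing about the inputs in one half of the space, and an injective ReLU layer therefore needs more outputs than inputs. The limiting ratio at which injectivity sets in is the \emph{injectivity capacity}.

Two values of this capacity are well understood. It is $2$ if the weights can be chosen freely \cite{PKLDH22}, and numerically about $6.698$ if they are independent standard normals \cite{MBBDN23,Sto24,Xie26}. Stojnic \cite{Sto24} views the second number as the capacity of an \emph{$\ell_0$ spherical perceptron}, which places it next to the classical perceptron capacity of Cover and Wendel \cite{Cover65,Wendel62}. The classical capacity, however, does not depend on Gaussianity. It requires only that the rows carry independent random signs and that any $n$ of them be linearly independent. The latter \emph{non-degeneracy} condition is also the hypothesis under which \cite{Sto24} identifies injectivity with the $\ell_0$ perceptron.

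This comparison suggests two questions. How much of the distance between $2$ and $6.698$ is forced by the random signs alone? Do random signs and non-degeneracy together determine the injectivity capacity, as they determine the classical one? We answer both. Earlier work is discussed in Section \ref{sec:related}, once the definitions are available.

\subsection{Our contributions}
\label{sec:contrib}

We consider a single layer with $n$ inputs and $m$ gates, whose weight distribution is unchanged when any gate's weight vector is negated. Capacities refer to the proportional regime $m/n\to\alpha$.

\begin{itemize}
\item We prove a sharp, dimension-free inequality for the rank of the active gates under random signs. It makes no assumption on the weights, and shows that no sign-symmetric ensemble has capacity below $4$, with or without biases (see Section \ref{sec:main}, Theorem \ref{thm:main}, and Corollary \ref{cor:lower}).
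\item An ensemble of paired gates attains this bound (see Theorem \ref{thm:pair}). Hence
\[
\mbox{optimal injectivity capacity under sign symmetry}\;=\;4 .
\]
\item We give iid gates with capacity $\min_{\lambda>0}2\lambda/(1-e^{-\lambda})^2=4.9108\ldots$. This is smaller than the Gaussian capacity, and it is optimal among all iid layers that can be inverted by a linear map (see Theorem \ref{thm:dict} and Proposition \ref{prop:gauss}).
\item Every non-degenerate sign-symmetric ensemble has capacity between $4.06$ and $8.81$. Optimal ensembles must therefore be degenerate (see Theorem \ref{thm:range}).
\item The capacity is not distribution-free. We exhibit two non-degenerate ensembles of symmetric iid gates, one with capacity exactly $6$ and one with capacity at least $4+2\sqrt2$. For the first we find the minimal error of the $\ell_0$ perceptron in closed form for every $\alpha$ (see Theorems \ref{thm:poly} and \ref{thm:scr} and Table \ref{tab:all}).
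\end{itemize}

\section{Capacity of an ensemble -- mathematical setup}
\label{sec:setup}

For $A\in\mR^{m\times n}$ with rows $\va_1^T,\dots,\va_m^T$, the ReLU layer is
\begin{equation}
f_A(\x)=\max(A\x,0),\qquad \x\in\mR^n,
\end{equation}
with the maximum taken in each coordinate. An \emph{ensemble} specifies the law of $A$ for all $m$ and $n$. We say that its capacity is \emph{at least} $c$ if $\mP(f_A\mbox{ is injective})\to0$ whenever $n\to\infty$ and $m/n\to\alpha<c$. The capacity is \emph{at most} $c$ if this probability tends to $1$ whenever $\alpha>c$, and it \emph{equals} $c$ if both statements hold.

A matrix is \emph{non-degenerate} if every set of at most $n$ of its rows is linearly independent. An ensemble is non-degenerate if this holds almost surely. An ensemble is \emph{sign-symmetric} if
\begin{equation}
\diag(s)A\ \mbox{ has the same law as }\ A\qquad\mbox{for every } s\in\{-1,1\}^m .
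\end{equation}
Gaussian, Rademacher, and Haar orthogonal weights are sign-symmetric, as is any matrix with independent symmetric rows. Below, $\sigma$ always denotes a uniform element of $\{-1,1\}^m$, independent of everything else. A sign-symmetric $A$ has the law of $\diag(\sigma)A$. After conditioning on $A$, a bound for all such ensembles thus reduces to a bound for $\diag(\sigma)B$, uniform over deterministic $B$. We write $[m]=\{1,\dots,m\}$.

\subsection{Related technical results}
\label{sec:related}

If $B$ is non-degenerate, the hyperplanes orthogonal to its rows cut $\mR^n$ into
\begin{equation}\label{eq:cover}
C(m,n)=2\sum_{k=0}^{n-1}\binom{m-1}{k}
\end{equation}
open cells \cite{Cover65,Wendel62}. Consequently,
\begin{equation}\label{eq:wendel}
\mP\big(\mbox{all entries of }\diag(\sigma)B\x\mbox{ are negative for some }\x\big)=\mP\big(\Bin(m-1,\tfrac12)\le n-1\big),
\end{equation}
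which gives the distribution-free perceptron capacity $2$.

Puthawala et al.\ \cite{PKLDH22} characterized injective ReLU layers. They showed that $m\ge2n$ is necessary and that $n$ pairs of opposite rows suffice. For Gaussian weights they proved the lower bound $3.3$ and an upper bound that was later reduced to $9.091$ \cite{Pal21,Clum22}. Maillard et al.\ \cite{MBBDN23} proved the upper bound $7.65$ and predicted the value $6.698$. The lifted random duality evaluations of \cite{Sto24} give $6.7004$ on the third level. Xie \cite{Xie26} recently proved that the Gaussian capacity exists, is given by a variational formula, and lies in $[4,7)$. The decimals $6.698$ remain a numerical evaluation.

The lower bound $4$ in \cite[Lemma A.3]{Xie26} is the closest precedent for our main theorem. One switches off almost $2n$ gates by (\ref{eq:wendel}) and notes that only half of the others are then active. This argument applies to any non-degenerate sign-symmetric ensemble. It does not cover degenerate matrices, for which (\ref{eq:wendel}) fails, and the designs that achieve $m=2n$ are degenerate. We show that degenerate ensembles still obey the bound $4$, that they attain it, and that non-degenerate ones do not.

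The effect of random signs on a fixed configuration is also studied in polytope theory. By Gale duality, counting the signings that leave many active gates at every input amounts to counting neighborly reorientations. The moment curve, which reappears in Theorem \ref{thm:poly}, is the standard benchmark there (see \cite{HKM23} and references therein).

\subsection{Active rank view}
\label{sec:rank}

Without non-degeneracy, the number of active gates must be replaced by their rank. Let $S(\x)=\{i:\va_i^T\x>0\}$, and call $\x$ \emph{regular} if $\va_i^T\x\ne0$ for every nonzero row. Define
\begin{equation}
\rho(A)=\min_{\x\ \mathrm{regular}}\rank\{\va_i:i\in S(\x)\},\qquad
d(A)=\min_{\x\ \mathrm{regular}}|S(\x)| .
\end{equation}
The first part of the next lemma is a form of the criterion of \cite{PKLDH22}.

\begin{lemma}\label{lem:crit}
The map $f_A$ is injective if and only if $\rho(A)=n$. If $\rho(A)<n$, then $\x\mapsto\max(A\x+\mathbf{c},0)$ is non-injective for every bias $\mathbf{c}\in\mR^m$. Replacing one row of $A$ changes $\rho(A)$ by at most $1$.
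\end{lemma}
\begin{proof}
Near a regular $\x$, the map $f_A$ is linear and its rank is that of the active rows. If this rank is below $n$, then $f_A$ is not injective. For large $t$, the biased map is affine near $t\x$ with the same linear part, so it is not injective either.

Conversely, let $f_A(\x)=f_A(\y)$ with $\x\ne\y$, and put $\w=(\x+\y)/2$. If $\va_i^T\w\ge0$, then $\va_i^T\x$ and $\va_i^T\y$ are either both zero or one of them is positive. In both cases they are equal. A regular point close to $\w$ therefore activates only rows orthogonal to $\x-\y$, and $\rho(A)<n$.

Finally, let $A'$ be $A$ with one row deleted. A point regular for $A'$ can be made regular for $A$ by a small perturbation, so $\rho(A')\le\rho(A)\le\rho(A')+1$.
\end{proof}

If the rows of $A$ are independent, Lemma \ref{lem:crit} and the bounded differences inequality \cite{McD89} give
\begin{equation}\label{eq:mcd}
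\mP\big(\rho(A)\ge\mE\rho(A)+t\big)\le e^{-2t^2/m},\qquad t\ge0 .
\end{equation}
For non-degenerate $A$, the rows that vanish at a given $\x\ne0$ are linearly independent, so a small perturbation of $\x$ makes all of them negative. In this case
\begin{equation}\label{eq:nondeg}
\rho(A)=\min\{n,d(A)\},\qquad d(A)=\min_{\x\ne0}|S(\x)| .
\end{equation}
Thus $d(A)$ is the minimal number of errors of the $\ell_0$ perceptron, and injectivity means $d(A)\ge n$, as in \cite{MBBDN23,Sto24}.

\section{Connection to random subsets of rows}
\label{sec:main}

Fix any matrix $B$ with nonzero rows $\vb_1^T,\dots,\vb_m^T$. We compare random signs with random subsets. Let $H$ be a uniformly random subset of $[m]$, and for deterministic $X\subseteq[m]$ put
\begin{equation}
r(X)=\mE\,\rank\{\vb_i:i\in X\cap H\} .
\end{equation}
For a subspace $L$, write $\vb_i|_L$ for the restriction of $\x\mapsto\vb_i^T\x$ to $L$.

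Given $U\subseteq[m]$, the \emph{scan} of $U$ starts from $L=\mR^n$ and visits the indices $i\in U$ in increasing order.
\begin{itemize}
\item If $\vb_j|_L$ is a multiple of $\vb_i|_L$ for some $j\in U$ with $j>i$, then $i$ is \emph{blocked} and $L$ is unchanged.
\item Otherwise $i$ is \emph{free}. In this case $L$ is replaced by $L\cap\vb_i^\perp$ if $i\in H$, and is unchanged if $i\notin H$.
\end{itemize}
A functional that vanishes on $L\cap\vb_i^\perp$ is a multiple of $\vb_i$ on $L$. Hence no unvisited row of $U$ ever vanishes identically on the current $L$. Let $W_U$ be the random set that consists of $[m]\setminus U$ and the blocked indices.

The next two lemmas use classical ideas. The first refines the deletion and restriction argument for counting cells \cite{Cover65,Zas75}, in the manner of the compression of set systems \cite{Fra83}. The second is a count of broken circuits \cite{Whi32}, related to the orientation activities of Las Vergnas \cite{LV84}. Theorem \ref{thm:main} comes from applying the second lemma to the random set produced by the first.

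\vspace{.1in}
\noindent\underline{\textbf{\emph{(i) Handling the signs:}}} On average, only the rows in $W_U$ need to contribute to the active rank.

\begin{lemma}\label{lem:signs}
For every $U\subseteq[m]$ we have $\mE\,\rho(\diag(\sigma)B)\le\mE\,r(W_U)$. On the right, the deterministic function $r$ is evaluated at the random set $W_U$.
\end{lemma}
\begin{proof}
Let $L$ be a subspace, let $E$ be a set of indices with $\vb_i|_L\ne0$ for all $i\in E$, and let $h$ be a real function on the subsets of $E$. Define
\begin{equation}
V(L,E,h)=\mE_\sigma\min_{\x}\,h\big(\{i\in E:\sigma_i\vb_i^T\x>0\}\big),
\end{equation}
where $\x$ ranges over the points of $L$ with $\vb_i^T\x\ne0$ for all $i\in E$. Fix $e\in E$, and put $E'=E\setminus\{e\}$ and $\bar h(D)=\frac12\big(h(D)+h(D\cup\{e\})\big)$. We first claim that
\begin{equation}\label{eq:skip}
V(L,E,h)\le V(L,E',\bar h).
\end{equation}
Indeed, given the signs on $E'$, take a minimizer for the right side and perturb it within $L$ so that $\vb_e^T\x\ne0$. Using this point on the left and averaging over $\sigma_e$ gives (\ref{eq:skip}).

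Next, suppose that no $\vb_j|_L$ with $j\in E'$ is a multiple of $\vb_e|_L$. We claim that
\begin{equation}\label{eq:split}
V(L,E,h)\le\tfrac12V(L,E',h)+\tfrac12V(L\cap\vb_e^\perp,E',h).
\end{equation}
Fix the signs on $E'$. Let $u_+$ and $u_-$ be the minima of $h(\{i\in E':\sigma_i\vb_i^T\x>0\})$ over the admissible $\x\in L$ with $\vb_e^T\x>0$ and $\vb_e^T\x<0$, respectively. Restrict the minimum on the left of (\ref{eq:split}) to the side on which gate $e$ is inactive. Its average over $\sigma_e$ is then at most $(u_++u_-)/2$. The smaller of $u_+,u_-$ is the minimum for $(L,E',h)$. The larger is at most the minimum for $(L\cap\vb_e^\perp,E',h)$, because a minimizer in $L\cap\vb_e^\perp$ can be moved slightly to either side without changing any sign on $E'$. This proves (\ref{eq:split}).

Start from $V(\mR^n,[m],h)$ with $h(D)=\rank\{\vb_i:i\in D\}$, which equals $\mE\,\rho(\diag(\sigma)B)$. Remove the indices outside $U$ by (\ref{eq:skip}). Then follow the scan, using (\ref{eq:skip}) at blocked indices and (\ref{eq:split}) at free ones. The two terms of (\ref{eq:split}) correspond to $e\notin H$ and $e\in H$. When no index remains, the original $h$ has been averaged over the inclusion of each element of $W_U$, so the value reached is $r(W_U)$.
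\end{proof}

\noindent\underline{\textbf{\emph{(ii) Handling the blocked rows:}}} Many blocked rows force a random half of the rows to be far from independent.

\begin{lemma}\label{lem:blocked}
For every $U\subseteq[m]$ we have $\mE|W_U|\le m+|U|-4r(U)$.
\end{lemma}
\begin{proof}
For blocked $i$, let $j(i)>i$ be the least index that blocks it. When $i$ is visited, $L^\perp$ is spanned by the earlier free rows in $H$. Hence $\vb_{j(i)}-c_i\vb_i$ is a linear combination of those rows for some $c_i$, and $c_i\ne0$ since $\vb_{j(i)}|_L\ne0$. This gives one linear relation among the rows for each blocked $i$. The smallest blocked index with a nonzero coefficient in this relation is $i$, so the relations are linearly independent.

If both $i$ and $j(i)$ lie in $H$, the relation involves only rows in $U\cap H$. Therefore
\[
|U\cap H|-\rank\{\vb_k:k\in U\cap H\}\ \ge\ \#\{i\mbox{ blocked}:\ i\in H,\ j(i)\in H\}.
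\]
Whether $i$ is blocked, and the value of $j(i)$, depend only on $H\cap[i-1]$. Taking expectations gives
\[
\tfrac12|U|-r(U)\ \ge\ \tfrac14\,\mE\,\#\{i\mbox{ blocked}\}\ =\ \tfrac14\big(\mE|W_U|-m+|U|\big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For all $m$, $n$, and $B\in\mR^{m\times n}$,
\begin{equation}\label{eq:main}
\mE\,\rho(\diag(\sigma)B)\le\frac m4 .
\end{equation}
\end{theorem}
\begin{proof}
Zero rows can be deleted. Choose $U_*\subseteq[m]$ to minimize $\mE|W_U|$, and let $w=\mE|W_{U_*}|$. By Lemma \ref{lem:blocked} and minimality, every deterministic $X\subseteq[m]$ satisfies
\[
4r(X)\le m+|X|-\mE|W_X|\le m+|X|-w .
\]
Apply this inequality to each realization $X$ of $W_{U_*}$ and average. By Lemma \ref{lem:signs},
\[
4\,\mE\,\rho(\diag(\sigma)B)\le4\,\mE\,r(W_{U_*})\le m+w-w=m.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:lower}
Let $A$ be sign-symmetric and $m\le4n$. Then
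\begin{equation}
\mP\big(\x\mapsto\max(A\x+\mathbf{c},0)\mbox{ is injective for some }\mathbf{c}\in\mR^m\big)\le\exp\left(-\frac{(4n-m)^2}{8m}\right).
\end{equation}
In particular, every sign-symmetric ensemble has capacity at least $4$.
\end{corollary}
\begin{proof}
It suffices to treat $A=\diag(\sigma)B$ with $B$ fixed. By Lemma \ref{lem:crit}, the event requires $\rho(A)=n$. Apply (\ref{eq:main}) and (\ref{eq:mcd}) with $t=n-m/4$.
\end{proof}

\section{Practical utilization}
\label{sec:prac}

We now evaluate concrete ensembles under increasingly restrictive requirements. We first ask only for sign symmetry, then for iid rows, and finally for non-degeneracy.

\subsection{Paired gates -- the optimal capacity}

Let $\vb_1,\dots,\vb_{\lceil m/2\rceil}$ be the rows of any non-degenerate matrix, for instance a Gaussian one. The \emph{paired ensemble} uses each of them twice, with independent signs:
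\begin{equation}
\va_i=\sigma_i\vb_{\lceil i/2\rceil},\qquad i\in[m].
\end{equation}

\begin{theorem}\label{thm:pair}
For even $m\ge4n$, the paired layer has a linear left inverse with probability at least $1-\exp(-(m-4n)^2/(4m))$. Its capacity equals $4$, which is the minimum over all sign-symmetric ensembles.
\end{theorem}
\begin{proof}
The number $T$ of pairs with opposite signs has law $\Bin(\lfloor m/2\rfloor,\frac12)$. Each such pair provides the linear measurement
\begin{equation}\label{eq:lin}
\max(\vb_j^T\x,0)-\max(-\vb_j^T\x,0)=\vb_j^T\x .
\end{equation}
If $T\ge n$, these measurements determine $\x$ linearly. Hoeffding's inequality gives the stated probability, and shows that the capacity is at most $4$. Corollary \ref{cor:lower} gives the rest.
\end{proof}

Corollary \ref{cor:lower} and Theorem \ref{thm:pair} show that, for any fixed success probability in $(0,1)$, the optimal number of gates is $4n+O(\sqrt n)$. Inequality (\ref{eq:main}) itself is an equality when $B$ lists a basis twice, since then $\rho=T$.

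\subsection{Independent identically distributed gates}

Paired gates are not iid, but iid sampling from a finite set also creates opposite rows. Define
\begin{equation}\label{eq:const}
\alpha_\diamond=\min_{\lambda>0}\frac{2\lambda}{(1-e^{-\lambda})^2}=4.9108\ldots
\end{equation}
The minimizer $\lambda_\diamond=1.2564\ldots$ is the positive root of $e^\lambda=1+2\lambda$. Put $\beta=(1-e^{-\lambda_\diamond})^{-2}=1.9542\ldots$ and $N=\lceil\beta n\rceil$, and fix the rows $\vb_1,\dots,\vb_N$ of a non-degenerate $N\times n$ matrix. In the \emph{dictionary ensemble} the $\va_i$ are iid and uniform on $\{\pm\vb_1,\dots,\pm\vb_N\}$.

\begin{theorem}\label{thm:dict}
The dictionary ensemble has capacity $\alpha_\diamond$. For $\alpha>\alpha_\diamond$, its layer has a linear left inverse with probability tending to $1$. For $\alpha<\alpha_\diamond$ and any ensemble with iid rows, symmetric or not, the probability that $f_A$ has a linear left inverse tends to $0$.
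\end{theorem}
\begin{proof}
Call a line through the origin \emph{two-sided} if both of its open rays contain a row of $A$, and \emph{one-sided} if exactly one does. Let $T$ be the number of two-sided lines. Replacing a row changes $T$ by at most $1$, so $T-\mE T=o(n)$ in probability for any iid ensemble. For the dictionary ensemble,
\[
\frac{\mE T}{n}=\frac Nn\left(1-2\Big(1-\frac1{2N}\Big)^m+\Big(1-\frac1N\Big)^m\right)\longrightarrow\beta\big(1-e^{-\alpha/(2\beta)}\big)^2 .
\]
The limit is strictly increasing in $\alpha$ and equals $1$ at $\alpha=2\beta\lambda_\diamond=\alpha_\diamond$. If $\alpha>\alpha_\diamond$, then $T\ge n$ with probability tending to $1$, and (\ref{eq:lin}) gives the linear inverse.

If $\alpha<\alpha_\diamond$, then $T<n$ with probability tending to $1$. Condition on which lines are one-sided and which are two-sided. The occupied rays of the one-sided lines have independent uniform signs, and there are at most $N\le1.96n$ of them for large $n$. By (\ref{eq:wendel}), with probability tending to $1$ some regular $\x$ switches off all gates on these lines. Then $\rho(A)\le T<n$.

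The last assertion is proved in Appendix \ref{app:dict}.
\end{proof}

The bounds $[4,7)$ of \cite{Xie26} do not separate the Gaussian capacity from $\alpha_\diamond$. The following application of a theorem of Montanari and Zhou \cite{MZ24} does so. Its proof is also in Appendix \ref{app:dict}.

\begin{proposition}\label{prop:gauss}
The Gaussian ensemble has capacity at least $5$. In particular, it is not optimal among ensembles with symmetric iid rows.
\end{proposition}

\subsection{Non-degenerate gates}

We now impose both hypotheses of the classical capacity theorem. By (\ref{eq:nondeg}), the injectivity capacity is then the capacity of the $\ell_0$ perceptron.

\subsubsection{Distribution-free bounds}

\begin{theorem}\label{thm:range}
Every non-degenerate sign-symmetric ensemble has capacity at least $4.06$ and at most $8.81$.
\end{theorem}

The proof is in Appendix \ref{app:range}. For the lower bound we stop the scan while $L$ still has dimension proportional to $n$, and choose $\x\in L$ correlated with the remaining signs. The constants are not claimed to be sharp, but the next two theorems show that the two ends of this range cannot be brought together.

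\subsubsection{Polynomial features -- capacity $6$}

Let $\tau_1,\dots,\tau_m$ be iid with a continuous law on $\mR$. The \emph{polynomial ensemble} has rows
\begin{equation}
\va_i=\sigma_i(1,\tau_i,\dots,\tau_i^{n-1})^T .
\end{equation}
These rows are iid and symmetric, and they are non-degenerate by the Vandermonde formula. Computing $d(A)$ turns out to be a ground state problem for a one-dimensional Ising chain in a random field. Such chains have long been known to be exactly solvable \cite{DVP78}, and the walk in the proof is the usual zero-temperature transfer recursion.

\begin{theorem}\label{thm:poly}
For the polynomial ensemble with $m/n\to\alpha\in(0,\infty)$,
\begin{equation}\label{eq:curve}
\frac{d(A)}n\longrightarrow\max_{k\in\{0,1,2,\dots\}}\frac k2\left(\frac\alpha{k+1}-1\right)\qquad\mbox{in probability}.
\end{equation}
The limit is $(\alpha-2)/4$ on $[2,6]$ and $\alpha/3-1$ on $[6,12]$. The capacity equals $6$.
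\end{theorem}
\begin{proof}
Order the rows so that $\tau_1<\dots<\tau_m$. For $t\in\{-1,1\}^m$, let $\ch(t)$ count the indices $i<m$ with $t_i\ne t_{i+1}$. A polynomial of degree at most $n-1$ with signs $-t_i$ at the points $\tau_i$ exists if and only if $\ch(t)\le n-1$. It activates exactly the gates with $\sigma_i\ne t_i$. Hence
\begin{equation}\label{eq:R}
d(A)=\frac{m-R}2,\qquad R=\max\{\sigma^Tt:\ch(t)\le n-1\}.
\end{equation}

Extend $\sigma$ to an infinite iid sequence and fix an integer $k\ge0$. Define a walk on $\{-k/2,-k/2+1,\dots,k/2\}$ by $v_0=k/2$ and $v_i=v_{i-1}+\sigma_i$, except that $v_i=v_{i-1}$ if the step would leave this set. In that case call $i$ a \emph{hit} and put $\kappa_i=\sigma_i$. Otherwise put $\kappa_i=0$. At a hit, $v_i=\kappa_ik/2$. Since $\sigma_i=\kappa_i+v_i-v_{i-1}$, summation by parts gives
\begin{equation}\label{eq:parts}
\sigma^Tt=\sum_{i=1}^m\kappa_it_i+\sum_{i=1}^{m-1}v_i(t_i-t_{i+1})+t_mv_m-t_1v_0 .
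\end{equation}
The walk is irreducible with uniform stationary law. The number $K$ of hits up to time $m$ therefore satisfies $K/m\to1/(k+1)$ almost surely. By (\ref{eq:parts}), $\sigma^Tt\le K+k\ch(t)+k$, so
\begin{equation}\label{eq:lines}
\frac Rm\le\ell_k(1/\alpha)+o(1),\qquad\mbox{where}\quad\ell_k(\delta)=\frac1{k+1}+k\delta .
\end{equation}

For the converse, let $t^{(k)}_i$ be the sign $\kappa_j$ of the first hit $j\ge i$. This sequence agrees with $\kappa$ at every hit. It can change sign between $i$ and $i+1$ only if $i$ is a hit, and each change contributes exactly $k$ to the second sum in (\ref{eq:parts}). By the gambler's ruin formula, a hit is followed by one of the opposite sign with probability $1/(k+2)$, independently of the past. Thus, almost surely, the first $m$ terms of $t^{(k)}$ satisfy
\[
\frac{\ch(t^{(k)})}m\to\delta_k=\frac1{(k+1)(k+2)},\qquad
\frac{\sigma^Tt^{(k)}}m\to\ell_k(\delta_k)=\frac2{k+2}.
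\]
Note also that $\ell_k(\delta_{k-1})=2/(k+1)=\ell_{k-1}(\delta_{k-1})$.

If $1/\alpha>\delta_0=1/2$, then $t^{(0)}=\sigma$ is eventually admissible and $R=m$. Otherwise $\delta_k<1/\alpha\le\delta_{k-1}$ for some $k\ge1$. Given $\delta\in(\delta_k,1/\alpha)$, write $\delta=\theta\delta_{k-1}+(1-\theta)\delta_k$. Use $t^{(k-1)}$ on the first $\lfloor\theta m\rfloor$ positions and $t^{(k)}$ on the others. The resulting sequence has $(\delta+o(1))m$ sign changes, so it is eventually admissible, and its inner product with $\sigma$ is $(\ell_k(\delta)+o(1))m$. Letting $\delta\uparrow1/\alpha$ and using (\ref{eq:lines}) gives $R/m\to\min_k\ell_k(1/\alpha)$. Together with (\ref{eq:R}), this is (\ref{eq:curve}).

The limit vanishes for $\alpha\le2$, is strictly increasing for $\alpha\ge2$, and equals $1$ at $\alpha=6$. The capacity follows from (\ref{eq:nondeg}).
\end{proof}

\subsubsection{Scrambled polynomial features -- a larger capacity}

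We now give every entry its own sign and spread the nodes far apart. Let $s_{ij}$ be iid uniform signs, let $\theta_i$ be iid uniform on $[0,1]$ and independent of the signs, and define the \emph{scrambled ensemble} by
\begin{equation}
\va_i=(s_{i1}\tau_i,\,s_{i2}\tau_i^2,\dots,s_{in}\tau_i^n)^T,\qquad\tau_i=(n!)^{n^3\theta_i}.
\end{equation}
The rows are iid and symmetric. They are non-degenerate, since every minor is a nonzero polynomial in the $\tau_i$. With high probability they realize an oriented matroid of the type introduced by Lawrence and Weinberg \cite{LW81}.

\begin{theorem}\label{thm:scr}
The scrambled ensemble has capacity at least $4+2\sqrt2=6.8284\ldots$. Hence the injectivity capacity is not the same for all non-degenerate ensembles with symmetric iid rows.
\end{theorem}

The proof bounds $d(A)$ by an exactly solvable first-passage time and is given in Appendix \ref{app:scr}.

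\subsection{Numerical values}

Table \ref{tab:all} collects the results. Its last three ensembles all have classical perceptron capacity $2$, with the same probability (\ref{eq:wendel}) for every $m$ and $n$. The position of the Gaussian ensemble between its two neighbors rests on the numerical value $6.698$. None of our theorems uses that value.

\begin{table}[h]
\caption{Injectivity capacities of sign-symmetric ensembles}\vspace{.1in}
\centering
\def\arraystretch{1.2}
\begin{tabular}{||l||c|c||c||}\hline\hline
Ensemble & iid rows & non-degenerate & Capacity\\ \hline\hline
Paired & no & no & $\mathbf{4}$ (optimal)\\ \hline
Dictionary & yes & no & $\mathbf{4.9108\ldots}$\\ \hline
Polynomial & yes & yes & $\mathbf{6}$\\ \hline
Gaussian & yes & yes & in $[5,7)$; numerically $6.698$ \cite{MBBDN23,Xie26}\\ \hline
Scrambled & yes & yes & at least $\mathbf{6.8284\ldots}$, at most $8.81$\\ \hline\hline
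\end{tabular}
\label{tab:all}
\end{table}

\section{Conclusion}
\label{sec:conc}

We determined the cost of random signs for ReLU injectivity: the best attainable capacity rises from $2$ to exactly $4$. The rest of the Gaussian capacity is due to the choice of distribution. The optimum requires degenerate weights, for which injectivity is governed by the rank of the active gates. For non-degenerate weights, we showed that the $\ell_0$ perceptron does not share the distribution-free capacity of the classical perceptron.

The optima within two smaller classes remain open. For symmetric iid rows our results place the optimum in $[4,\alpha_\diamond]$, and for non-degenerate sign-symmetric ensembles they place it in $[4.06,6]$. We also do not know whether the bound $4$ holds for all iid rows without symmetry.

\begin{thebibliography}{99}\small

\bibitem{BJPD17} A. Bora, A. Jalal, E. Price, and A. G. Dimakis. Compressed sensing using generative models. In \emph{Proc. ICML}, 2017.

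\bibitem{Clum22} C. Clum. \emph{Topics in the Mathematics of Data Science}. PhD thesis, The Ohio State University, 2022.

\bibitem{Cover65} T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, EC-14:326--334, 1965.

\bibitem{DVP78} B. Derrida, J. Vannimenus, and Y. Pomeau. Simple frustrated systems: chains, strips and squares. \emph{J. Phys. C}, 11:4749--4765, 1978.

\bibitem{For02} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65:612--625, 2002.

\bibitem{Fra83} P. Frankl. On the trace of finite sets. \emph{J. Combin. Theory Ser. A}, 34:41--45, 1983.

\bibitem{HKM23} R. Hern\'andez-Ortiz, K. Knauer, and L. P. Montejano. On $k$-neighborly reorientations of oriented matroids. arXiv:2306.00414, 2023.

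\bibitem{LV84} M. Las Vergnas. The Tutte polynomial of a morphism of matroids II. Activities of orientations. In \emph{Progress in Graph Theory}. Academic Press, 1984.

\bibitem{LW81} J. Lawrence and L. Weinberg. Unions of oriented matroids. \emph{Linear Algebra Appl.}, 41:183--200, 1981.

\bibitem{MBBDN23} A. Maillard, A. S. Bandeira, D. Belius, I. Dokmani\'c, and S. Nakajima. Injectivity of ReLU networks: perspectives from statistical physics. arXiv:2302.14112, 2023.

\bibitem{McD89} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{MZ24} A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, version of May 2025.

\bibitem{Pal21} D. Paleka. \emph{Injectivity of ReLU neural networks at initialization}. Master's thesis, ETH Z\"urich, 2021.

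\bibitem{PKLDH22} M. Puthawala, K. Kothari, M. Lassas, I. Dokmani\'c, and M. de Hoop. Globally injective ReLU networks. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem{Sep98} T. Sepp\"al\"ainen. Exact limiting shape for a simplified model of first-passage percolation on the plane. \emph{Ann. Probab.}, 26:1232--1250, 1998.

\bibitem{Sto24} M. Stojnic. Injectivity capacity of ReLU gates. arXiv:2410.20646, 2024.

\bibitem{Wendel62} J. G. Wendel. A problem in geometric probability. \emph{Math. Scand.}, 11:109--111, 1962.

\bibitem{Whi32} H. Whitney. A logical expansion in mathematics. \emph{Bull. Amer. Math. Soc.}, 38:572--579, 1932.

\bibitem{Xie26} X. Xie. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492, 2026.

\bibitem{Zas75} T. Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. \emph{Mem. Amer. Math. Soc.}, 154, 1975.

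\end{thebibliography}

\appendix

\section{Remaining proofs for iid gates}
\label{app:dict}

\begin{proof}[Proof of the last assertion of Theorem \ref{thm:dict}]
Suppose that $f_A$ has a linear left inverse. Group the nonzero rows by the lines $\ell$ they span, and choose a unit vector $\w_\ell$ on each line. Then
\[
\x=\sum_\ell\Big(\mathbf{u}_\ell^+\max(\w_\ell^T\x,0)+\mathbf{u}_\ell^-\max(-\w_\ell^T\x,0)\Big)\qquad\mbox{for all }\x,
\]
for some vectors $\mathbf{u}_\ell^\pm$, one of which is zero if $\ell$ is one-sided. Differentiability at a point of $\w_\ell^\perp$ lying on none of the other hyperplanes forces $\mathbf{u}_\ell^++\mathbf{u}_\ell^-=0$. One-sided lines thus contribute nothing, and the identity matrix is a sum of $T$ matrices $\mathbf{u}_\ell^+\w_\ell^T$. Hence $T\ge n$.

It remains to bound $\mE T$. Almost surely, a line is two-sided only if both its rays have positive probability under the row distribution. If these probabilities are $p$ and $q$, and $s=(p+q)/2$, then the line is two-sided with probability
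\[
1-(1-p)^m-(1-q)^m+(1-2s)^m\le\big(1-(1-s)^m\big)^2\le\frac{-2m\log(1-s)}{\alpha_\diamond}\le\frac{2ms}{\alpha_\diamond(1-s)} .
\]
The first inequality uses convexity and $1-2s\le(1-s)^2$, and the second uses (\ref{eq:const}). The numbers $2s$ sum to at most $1$ over all lines, and at most $\sqrt m$ lines have $s>m^{-1/2}$. Therefore $\mE T\le m/\alpha_\diamond+O(\sqrt m)$, uniformly in the distribution. For $\alpha<\alpha_\diamond$, concentration of $T$ gives $\mP(T\ge n)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Let $G$ be standard normal, with distribution function $\Phi$. We use \cite[Corollary 3.1]{MZ24} with $q=1$, after rescaling the function appearing there. It states the following. Suppose that $A$ is Gaussian, $m/n\to\alpha$, and $F$ is differentiable with $\mE F(G)^2=1/\alpha$ and $\mE F'(G)^2\le1/\alpha$. Then there are unit vectors $\x$, depending on $A$, such that the empirical law of the entries of $A\x$ converges weakly in probability to the law of $G-F(G)$.

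Take $\alpha=5$, $a=0.85$, and $F(v)=c\exp(-\sqrt{(v-a)^2+10^{-4}})$, with $c>0$ chosen so that $\mE F(G)^2=1/5$. The derivative condition holds because $|F'|\le F$. Moreover,
\[
\mE e^{-2|G-a|}=e^{0.3}\Phi(-1.15)+e^{3.7}\Phi(-2.85)<0.258,
\]
so $c>0.88$ and $ce^{-0.01}>a$. For $v\le a$ this gives $F(v)>ae^{v-a}\ge v$, since $ve^{-v}$ increases on $(-\infty,1]$. Hence $\mP(G-F(G)\ge0)\le\Phi(-0.85)<0.198$. With probability tending to $1$, fewer than $n$ entries of $A\x$ are nonnegative, and $f_A$ is not injective by (\ref{eq:nondeg}). Deleting rows extends the conclusion to $\alpha<5$.
\end{proof}

\section{Proof of Theorem \ref{thm:range}}
\label{app:range}

\begin{lemma}\label{lem:forster}
If $B\in\mR^{k\times j}$ is non-degenerate and $k\ge j$, then
\[
\mE\,d(\diag(\sigma)B)\le\frac k2-\sqrt{\frac{jk}{2\pi e}} .
\]
\end{lemma}
\begin{proof}
By Forster's theorem \cite{For02}, non-degeneracy implies that there is an invertible $M$ for which the unit vectors $\w_i=M\vb_i/\|M\vb_i\|_2$ satisfy $\sum_i\w_i\w_i^T=(k/j)I$. Replacing each $\vb_i$ by $\w_i$ does not change $d$. Put $\delta=\sqrt{j/k}$ and $\x=\mathbf{g}-\delta\sum_l\sigma_l\w_l$, where $\mathbf{g}$ is an independent standard normal vector. This point is almost surely regular, and for each $i$,
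\[
\sigma_i\w_i^T\x=-\delta+\sigma_i(G+\xi),\qquad G=\w_i^T\mathbf{g},\qquad\xi=-\delta\sum_{l\ne i}\sigma_l\w_i^T\w_l .
\]
Here $\sigma_i$, $G$, and $\xi$ are independent, $G$ is standard normal, and $\mE\xi^2=\delta^2(k/j-1)=1-\delta^2$. Gate $i$ is active with probability $\frac12-\frac12\mP(|G+\xi|\le\delta)$. If $\zeta$ is independent and uniform on $[-\delta,\delta]$, Jensen's inequality gives
\[
\mP(|G+\xi|\le\delta)=\frac{2\delta}{\sqrt{2\pi}}\,\mE e^{-(\zeta-\xi)^2/2}\ge\frac{2\delta}{\sqrt{2\pi}}\,e^{-(1-2\delta^2/3)/2}\ge\frac{2\delta}{\sqrt{2\pi e}} .
\]
Summing over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
Let $A=\diag(\sigma)B$ with $B$ fixed and non-degenerate. All estimates below are uniform in $B$.

\emph{Lower bound.} Adding rows cannot decrease $d$, so we may assume $m=\lceil4.06n\rceil$. Write $\mE\,d(A)=V(\mR^n,[m],h)$ with $h(D)=|D|$, and apply (\ref{eq:split}) successively to the first $\lfloor1.94n\rfloor$ rows. At each stage the remaining rows, restricted to $L$, are non-degenerate in dimension $\dim L$. Thus (\ref{eq:split}) applies while $\dim L\ge2$, and we stop early if $\dim L=1$.

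Each application lowers the dimension by one with probability $1/2$. With probability $1-o(1)$ we therefore finish with $\dim L=(0.03+o(1))n$ and $(2.12+o(1))n$ remaining rows. On this event we use Lemma \ref{lem:forster}, and otherwise we use $V\le m$. This gives
\[
\frac{\mE\,d(A)}n\le1.06-\sqrt{\frac{0.03\cdot2.12}{2\pi e}}+o(1)\le0.999+o(1).
\]
Since $\rho\le d$, (\ref{eq:mcd}) yields $\mP(\rho(A)=n)\to0$.

\emph{Upper bound.} For $m\ge n\ge2$, the closure of each of the $C(m,n)$ cells is a pointed cone, so it has at least $n$ facets. For each cell, fix $n$ rows that define facets. These choices do not depend on $\sigma$. In a cell that attains $d(A)$, all these rows are inactive, since crossing the facet of an active row would switch it off and change nothing else. On any fixed cell the gates are active independently with probability $1/2$. A union bound gives
\[
\mP(d(A)<n)\le C(m,n)\,2^{-m}\sum_{k=0}^{n-1}\binom{m-n}k .
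\]
For $\alpha>4$, (\ref{eq:cover}) and Stirling's formula show that the right side is $\exp(n(g(\alpha)+o(1)))$, where
\[
g(\alpha)=\alpha\log(\alpha/2)-(\alpha-2)\log(\alpha-2).
\]
The function $g$ decreases on $(4,\infty)$, and $g(8.81)=-0.0013\ldots<0$.
\end{proof}

\section{Proof of Theorem \ref{thm:scr}}
\label{app:scr}

We use the following case of Sepp\"al\"ainen's shape theorem \cite{Sep98}. Give the horizontal edges of $\mathbb{Z}^2$ iid costs uniform on $\{0,1\}$, and give the vertical edges cost $0$. Let $P(k,l)$ be the least cost of an up-right path from $(0,0)$ to $(k,l)$. If $k/n\to x$ and $l/n\to y$ with $x\ge y>0$, then
\begin{equation}\label{eq:sep}
P(k,l)/n\longrightarrow\tfrac12\big(\sqrt x-\sqrt y\big)^2\qquad\mbox{in probability}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:scr}]
Deleting rows preserves non-injectivity, so we may assume $2<\alpha<4+2\sqrt2$. Order the rows by increasing $\tau_i$. The $s_{ij}$ remain iid and independent of the $\tau_i$. With probability $1-O(m^2/n^3)$, all gaps between the $\theta_i$ exceed $n^{-3}$, so that $\tau_{i+1}/\tau_i\ge n!$ for all $i$. Condition on such values of the $\tau_i$.

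\emph{Signs of minors.} Expand the determinant of rows $i_1<\dots<i_n$ over permutations. Exchanging an inverted pair multiplies the absolute value of a term by at least $n!$. The diagonal term therefore exceeds the sum of the absolute values of the other $n!-1$ terms, and the determinant has sign $\prod_js_{i_j,j}$.

For $Z=\{i_1<\dots<i_{n-1}\}$, define $\x_Z\ne0$ by $\va^T\x_Z=\pm\det(\va,\va_{i_1},\dots,\va_{i_{n-1}})$. The rows in $Z$ vanish at $\x_Z$. Put $i_0=0$ and $i_n=m+1$. For $i_{j-1}<i<i_j$, the sign of $\va_i^T\x_Z$ is
\[
\pm(-1)^{j-1}s_{ij}\prod_{l<j}s_{i_l,l}\prod_{l=j}^{n-1}s_{i_l,l+1}.
\]
With a suitable choice of the overall sign, this equals $\epsilon_js_{ij}$, where
\begin{equation}\label{eq:eps}
\epsilon_1=1,\qquad\epsilon_{j+1}=-\epsilon_j\,s_{i_j,j}\,s_{i_j,j+1}.
\end{equation}

\emph{Paths.} Encode $Z$ as a path from $(0,1)$ to $(m,n)$. Step $i$ goes from $(i-1,j)$ to $(i,j+1)$ at cost $0$ if $i\in Z$. Otherwise it goes to $(i,j)$ at cost $\mathbf{1}\{\epsilon_js_{ij}=1\}$. The total cost is $|S(\x_Z)|$, which is at least $d(A)$ by (\ref{eq:nondeg}). By (\ref{eq:eps}), the sign $\epsilon_j$ carried by a path after $i$ steps depends only on those steps and on the signs in the first $i$ rows.

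For $i=1,2,\dots,m$ in turn, keep one path to each reachable point $(i,j)$ with $j\le n$. Take the cheaper of the available extensions of the paths kept at $(i-1,j)$ and $(i-1,j-1)$, preferring the first in a tie. Let $Q(i,j)$ be the cost of this path and $\epsilon(i,j)$ the sign it carries. With $Q(0,1)=0$, and $Q=\infty$ at unreachable points,
\[
Q(i,j)=\min\{Q(i-1,j)+\omega_{ij},\ Q(i-1,j-1)\},\qquad\omega_{ij}=\mathbf{1}\{\epsilon(i-1,j)s_{ij}=1\}.
\]
Given the signs in the first $i-1$ rows, the $\epsilon(i-1,j)$ are fixed, so the $\omega_{ij}$ of row $i$ are independent and uniform on $\{0,1\}$. By induction on $i$, all the $\omega_{ij}$ are iid. In the coordinates $(i-j+1,j-1)$, the recursion for $Q$ is the recursion for $P$. Hence $Q(m,n)$ has the law of $P(m-n+1,n-1)$, and (\ref{eq:sep}) gives
\[
\frac{d(A)}n\le\frac{Q(m,n)}n\longrightarrow\frac12\big(\sqrt{\alpha-1}-1\big)^2\qquad\mbox{in probability}.
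\]
The limit is below $1$ because $\alpha<4+2\sqrt2$. By (\ref{eq:nondeg}), the layer is non-injective with probability tending to $1$. The second assertion follows by comparison with Theorem \ref{thm:poly}.
\end{proof}

\end{document}
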